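\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tm}{tm}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{How much traffic data does route selection need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data-driven route selection usually starts by estimating the travel time of every edge. For a trip over distance $m$ in a planar street grid this takes of the order $m^2$ observations, although the route itself has only of the order $m$ edges. We determine, up to a factor $m^{o(1)}$, how many observations are needed.

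We consider networks in $\R^d$ with bounded detours and a bounded ratio between speeds. The expected travel times are otherwise arbitrary, and need not be smooth. We show that $m^{d-1+o(1)}$ observations, at locations drawn in advance, determine the optimal travel time to any fixed relative accuracy. Finding a nearly optimal route requires feedback. If the data are collected in $R$ waves, the number of observations needed in the plane is $m^{1+1/R+o(1)}$, and we identify the exponent for every $d$. All exponents are optimal on the square lattice: with fewer observations, no procedure does essentially better in the worst case than one that ignores the data.
\end{abstract}

\maketitle

\section{Introduction}

Before a navigation service can recommend a fast route, it has to learn how fast the roads are. The standard approach estimates the expected travel time of each edge and then solves a shortest-path problem. Kamphuis, Mandjes and Serra \cite{KMS} develop a Bayesian version of this approach, in which nearby road pieces share information and estimation uncertainty enters the routing decision. Their input consists of $n_e\geqslant1$ observations for every edge $e$, and their experiments show that the selected route depends on how these observations are spread over the network. This leads to a question that precedes estimation: how many observations does a good route require, and where should they be collected?

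On a trip over distance $m$ through a planar grid, of the order $m^2$ edges could be part of the fastest route. Smoothing reduces the need for data only if neighboring edges are alike. Without such an assumption it is unclear that most edges can be left unobserved. The optimal travel time is a minimum over exponentially many routes, and the minimizer may follow a thin, winding chain of fast edges.

The main contribution of this paper is to show that $m^{1+o(1)}$ observations nevertheless suffice. Up to a factor $m^{o(1)}$, finding a nearly optimal route thus costs no more data than timing that route once. We also determine how much feedback is needed to get there.

Statistical work on travel times mostly concerns a given route or a given dataset. Yan et al.\ \cite{YJWS} compare predictors of the travel time of a prescribed route. Arias-Castro et al.\ \cite{ACHZ} study the detection of an anomalous path when the whole lattice is observed. Closest to our question is the work of Matsypura, Pan and Wang \cite{MPW}, who combine Laplacian regularization with an adaptive choice of edges. They aim at the exact shortest path, with guarantees that depend on the network size and on optimality gaps. Lazy search in motion planning \cite{DS} also economizes on edge evaluations, but it certifies optimality. We are not aware of an earlier worst-case bound that saves a power of $m$ for arbitrary travel times.

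Our method has its closest relatives in string alignment, which is a shortest-path problem on a special directed grid. Hierarchical subsampling was used there by Andoni, Krauthgamer and Onak \cite{AKO}. Mao and Rubinstein \cite{MR} obtain an approximation scheme with running time $m^2/2^{\log^{\Omega(1)}m}$, by subsampling at scales where the optimal alignment is nearly straight. We also recall an announced almost-linear scheme for edit distance \cite{OAI}, in which tables are refined repeatedly and an online learner chooses among nearly straight alignments. The descriptions of \cite{MR,OAI} are from memory. We use no result from them, and we claim no priority for this combination of ideas. Other familiar ingredients are credited where they appear.

We now describe the results in more detail. They hold for networks in any dimension $d\geqslant2$, for routes that may turn back, and for any noise with bounded variance. Theorem~\ref{thm:est} states that a single, non-adaptive sample of size $m^{d-1+o(1)}$ determines the optimal travel time up to a factor $1\pm\varepsilon$. Theorem~\ref{thm:route} states that $R$ waves of data collection, of total size $m^{\nu_R+o(1)}$, yield a route that is optimal up to a factor $1+\varepsilon$, where
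\begin{equation}\label{eq:nu}
\nu_R:=d-1+\frac1{\Gamma_R},\qquad \Gamma_k:=\sum_{j=0}^{k-1}(d-1)^j .
\end{equation}
In the plane, one wave needs $m^{2+o(1)}$ observations, two waves need $m^{3/2+o(1)}$, and $R$ waves need $m^{1+1/R+o(1)}$. Theorem~\ref{thm:low} shows that none of the exponents can be improved, even without noise.

Section~\ref{sec:model} describes the network and the data. Section~\ref{sec:est} constructs the estimator of the optimal travel time, Section~\ref{sec:route} treats route selection, and Section~\ref{sec:disc} concludes. Auxiliary results are in Appendix~\ref{app:aux}, and the theorems are proved in Appendix~\ref{app:main}.

\section{Notation, model, observations}\label{sec:model}

This section specifies the networks that we consider and the way in which data are collected.

\subsection{The traffic network}

The network is a known undirected graph $G=(V,E)$, finite or infinite, with $V\subset\R^d$ and $d\geqslant2$. The length of an edge $e=\{u,v\}$ is the Euclidean distance $|e|=|u-v|$.For a constant $S\geqslant1$ we assume that distinct vertices are at distance at least $1$, that edges have length at most $S$, and that any two vertices $x,y$ are joined by a path of length at most $S|x-y|$. The lattice $\Z^d$ is an example, with $S=\sqrt d$. Edges may cross, and no periodicity is required. A ball of radius $L\geqslant 1$ contains $O(L^d)$ vertices and edges.

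The expected travel times $\mu=(\mu_e)_{e\in E}$ are unknown. All that we assume is that, for a known constant $A>1$,
\begin{equation}\label{eq:mu}
|e|\leqslant\mu_e\leqslant A|e|,\qquad e\in E .
\end{equation}
For a path $\psi$ write $\mu(\psi)=\sum_{e\in\psi}\mu_e$, and let $\rho(x,y)$ be the minimum of $\mu(\psi)$ over the paths from $x$ to $y$. With $\Lambda:=AS$ we have $\mu_e\leqslant\Lambda$ and
\begin{equation}\label{eq:bilip}
|x-y|\leqslant\rho(x,y)\leqslant\Lambda|x-y| .
\end{equation}
The driver travels from an origin $o$ to a destination $z$, and we put $m:=|o-z|$. A \emph{route} is a path from $o$ to $z$.

\subsection{The data format}

An observation of the edge $e$ is a random variable with mean $\mu_e$ and variance at most $\sigma^2$, independent of all other observations. A \emph{survey with $R$ waves} chooses, in each wave, sample sizes $n_e\geqslant0$ and then receives $n_e$ observations of each edge $e$. The choice may be randomized, and it may depend on the earlier waves. The survey has \emph{budget} $N$ if it never makes more than $N$ observations in total.

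We regard $d,S,A,\sigma,R$ and the accuracy $\varepsilon\in(0,1)$ as fixed, and $m$ as large. Constants $C$ and the $O(\cdot)$ and $o(\cdot)$ terms may depend on these fixed quantities, but not on $G$ or $\mu$. Logarithms are natural.

\section{Inference on the optimal travel time}\label{sec:est}

In this section we construct an estimator of $\rho(o,z)$. We describe it as if inspecting an edge revealed $\mu_e$ exactly. Noise costs only a further factor $O(\log m)$; see Appendix~\ref{app:12}.

\subsection{Outline of the approach}

The travel time at one spatial resolution is a minimum of sums of $b$ travel times at the next finer resolution. If a route is nearly straight, such a sum can be estimated from $q\ll b$ of its terms. To gain a factor $m^{1-o(1)}$ this has to be done at nearly all resolutions, and then the errors accumulate.

We therefore keep, for every region, a decreasing sequence of estimates, indexed by \emph{passes} $i=0,\dots,I$. Pass $i$ for a region uses pass $i-1$ for all its subregions, and pass $i$ for a small sample of them. An improvement that the sample misses is picked up one pass later. Errors are thereby turned into delays. We show that the delay per level of resolution tends to zero, so that $I$ can be much smaller than the number of levels. The passes are steps in a computation: all data are collected beforehand.

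\subsection{The network at several resolutions}

Put $K:=\log m$ and
\begin{gather*}
b:=\lfloor K^{1/7}\rfloor,\qquad s:=\big\lceil b\,e^{-\sqrt{\log K}}\big\rceil,\qquad \alpha:=\frac sb,\qquad \kappa:=\frac1{\log(1/\alpha)},\qquad q:=\alpha^{-3},\\
\beta:=b^{-2},\qquad \lambda:=b^{3/2},\qquad r:=K^{-2},\qquad M:=7\Lambda^2 .
\end{gather*}
Let $D$ be the largest integer with $mb^{-D}\geqslant b$. Define
\[
L_h:=mb^{h-D}\quad(h=0,\dots,D),\qquad I:=\lceil 8M\kappa D/\varepsilon\rceil .
\]
Then $b\leqslant L_0<b^2$ and $L_D=m$. As $m\to\infty$ we have $\kappa\sim(\log K)^{-1/2}$ and $D\sim7K/\log K$. For large $m$, $q\leqslant b$ and $I\leqslant D\leqslant K$.

At level $h$ we tile $\R^d$ by half-open cubes of diameter $L_h/(8\Lambda)$, called \emph{cells}. For such a cell $B$, with center $c_B$, let $B^+$ be the closed ball of radius $3\Lambda L_h$ around $c_B$. Fix a maximal subset $P_B$ of $V\cap B^+$ whose points are at least $rL_h$ apart. Its elements are the \emph{portals} of $B$, and $|P_B|=O(K^{2d})$. At level $0$ every vertex in $B^+$ is a portal.

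For $h\geqslant1$, the \emph{children} of $B$ are the $O(b^d)$ cells of level $h-1$ that meet $B^+$. The cell $B$ \emph{marks} each of its children with probability $q/b$, independently for all pairs of a cell and a child.

Each cell has \emph{tables} $F_{B,i}:V\times V\to[0,\infty)$. We set $F_{B,0}(x,y):=\Lambda|x-y|$ and, for $i=1,\dots,I$,
\begin{equation}\label{eq:table}
F_{B,i}(x,y):=\min\Big\{F_{B,i-1}(x,y),\ \min_{u,v\in P_B}\big(\Lambda|x-u|+a_{B,i}(u,v)+\Lambda|v-y|\big)\Big\},
\end{equation}
with numbers $a_{B,i}(u,v)\in[0,\infty]$ that are defined next. Whatever these numbers are, $F_{B,i}$ is non-increasing in $i$ and $\Lambda$-Lipschitz in each argument.

\subsection{Updating the tables}\label{sec:update}

At level $0$, $a_{B,i}(u,v)$ is the least travel time from $u$ to $v$ along edges inside $B^+$. This is the only place where data enter. At level $h\geqslant1$ we let $a_{B,i}$ be the smaller of two estimates.

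The \emph{delayed estimate} is
\begin{equation}\label{eq:delayed}
a^{\rm del}_{B,i}(u,v):=\min\sum_{j=1}^bF_{B_j,i-1}(u_{j-1},u_j),
\end{equation}
where the minimum is over all portals $u=u_0,u_1,\dots,u_b=v$ of $B$ and all children $B_1,\dots,B_b$ of $B$.

The \emph{sampled estimate} uses only nearly straight chains of portals. Given $u,v\in P_B$, let $\xi_j:=u+(j/b)(v-u)$ and
\[
\Pi:=\big\{\pi=(u_0,\dots,u_b)\in P_B^{\,b+1}:\ u_0=u,\ u_b=v,\ |u_j-\xi_j|\leqslant\beta L_{h-1}\text{ for all }j\big\}.
\]
If $\Pi$ is empty or $|u-v|<L_h/(4\Lambda)$, the sampled estimate is $\infty$. Otherwise let $B_j$ be the cell of level $h-1$ that contains $\xi_{j-1}$. The cells $B_1,\dots,B_b$ are then distinct children of $B$. For $\pi\in\Pi$ put
\[
f_{i,j}(\pi):=\frac{F_{B_j,i}(u_{j-1},u_j)}{ML_{h-1}},\qquad f_i(\pi):=\big(f_{i,1}(\pi),\dots,f_{i,b}(\pi)\big).
\]
These numbers lie in $[0,1]$, because $|u_{j-1}-u_j|\leqslant7\Lambda L_{h-1}$.

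For $y\in[0,\infty)^b$, let $\av(y)$ be the average of the entries, and let $\tm(y)$ be $1/b$ times the sum of the $b-s$ smallest entries. The \emph{trimmed mean} $\tm$ is concave, and it is $1$-Lipschitz for the maximum norm. Define the following functions on $\Pi$:
\[
g_i:=\av(f_i),\qquad t_i:=\tm(f_{i-1}-f_i),\qquad \ell_i:=g_{i-1}-t_i .
\]
Thus $g_i$ is the normalized cost of a chain in pass $i$, and $t_i$ is the part of its improvement that a sample can detect. Write $\osc$ for the maximum minus the minimum over $\Pi$. The Lipschitz property gives $\osc f_{i,j}\leqslant4\Lambda\beta/M\leqslant\beta$, so that
\begin{equation}\label{eq:osc}
0\leqslant t_i\leqslant g_{i-1}-g_i,\qquad \osc g_i\leqslant\beta,\qquad \osc t_i\leqslant2\beta .
\end{equation}

There are too many chains to compare them all on a small sample. We therefore commit to a probability distribution on $\Pi$ that uses the earlier passes only:
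\begin{equation}\label{eq:weights}
p_i(\pi)\propto\exp\Big(-\lambda\sum_{k=1}^{i-1}\ell_k(\pi)-\lambda g_{i-1}(\pi)\Big).
\end{equation}
These are optimistic exponential weights \cite{RS}. Denote expectation under $p_i$ by $\langle p_i,\cdot\rangle$, and let
\[
y_j:=\langle p_i,f_{i-1,j}-f_{i,j}\rangle\geqslant0 .
\]
Among the tables of pass $i$, the number $y_j$ involves only that of $B_j$. As in multilevel Monte Carlo \cite{Gi}, we sample these differences rather than the costs themselves. Call $j$ marked if $B$ marks $B_j$, and set
\begin{equation}\label{eq:yhat}
\widehat y:=\frac1q\int_0^\infty\Big(\#\{j\text{ marked}:y_j>w\}-\frac{\alpha q}2\Big)_+\,{\rm d}w .
\end{equation}
The sampled estimate is
\[
a^{\rm sam}_{B,i}(u,v):=ML_h\big(\langle p_i,g_{i-1}\rangle-\widehat y\big)_+ .
\]

\subsection{Summary of the procedure}

Let $B_o$ be the cell of level $D$ that contains $o$.
\begin{itemize}
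\item[$\circ$] Request pass $I$ of $B_o$. A request for pass $i\geqslant1$ of a cell of positive level generates requests for pass $i$ of its marked children and for pass $i-1$ of its other children. A request covers the earlier passes too. Pass $0$ needs nothing.
\item[$\circ$] Inspect the edges in $B^+$ for every cell $B$ of level $0$ of which a positive pass is requested. This set of edges depends on the marks, and not on $\mu$.
\item[$\circ$] Compute the requested tables by \eqref{eq:table}, from level $0$ upwards, and report $F_{B_o,I}(o,z)$.
\end{itemize}

\subsection{Performance of the estimation procedure}

The estimator in our first main result is the median of $O(\log m)$ independent runs of this procedure, with each inspection replaced by $O(\log m)$ observations.

\begin{theorem}\label{thm:est}
There is a constant $C$ such that, for all sufficiently large $m$, there is a survey with one wave and budget
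\[
m^{\,d-1+C/\sqrt{\log\log m}}
\]
that yields an estimator $\widehat\rho$ with the following property. For every $\mu$ satisfying \eqref{eq:mu},
\[
\PP\big(|\widehat\rho-\rho(o,z)|\leqslant\varepsilon\rho(o,z)\big)\geqslant1-1/m .
\]
\end{theorem}

\section{Route selection}\label{sec:route}

Theorem~\ref{thm:est} tells the driver how long the best route takes, but not which streets it uses. To find a route we apply the estimator to many short trips at once. Each wave narrows a corridor that contains a nearly optimal route, and the last wave inspects the whole corridor. Recall the exponent $\nu_R$ from \eqref{eq:nu}.

\begin{theorem}\label{thm:route}
For every $R\geqslant1$ there is a constant $C$ such that, for all sufficiently large $m$, there is a survey with $R$ waves and budget
\[
m^{\,\nu_R+C/\sqrt{\log\log m}}
\]
that yields a route $\widehat\psi$ with the following property. For every $\mu$ satisfying \eqref{eq:mu},
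\[
\PP\big(\mu(\widehat\psi)\leqslant(1+\varepsilon)\rho(o,z)\big)\geqslant1-1/m .
\]
\end{theorem}

Since $\nu_R\downarrow d-1$, a slowly growing number of waves brings the budget down to $m^{d-1+o(1)}$.

For the converse we take the lattice $\Z^d$, with $o=0$ and $z=(m,0,\dots,0)$. Here the straight road is within a factor $A$ of optimal, without any data.

\begin{theorem}\label{thm:low}
Consider this lattice network, and let $\eta\in(0,1)$ and $R\geqslant1$. There is a constant $c>0$ such that the following holds for all sufficiently large $m$, even if the observations are free of noise.
\begin{itemize}
\item[(a)] For every survey with $R$ waves and budget $c\,m^{\nu_R}$, and every route $\widehat\psi$ selected from it, there is a $\mu\in\{1,A\}^E$ such that
\[
\PP\big(\mu(\widehat\psi)\geqslant(A-\eta)\rho(o,z)\big)\geqslant1-\eta .
\]
\item[(b)] The same conclusion holds for every survey with any number of waves and budget $c\,m^{d-1}$. For such a survey there is also a $\mu\in\{1,A\}^E$ with $\rho(o,z)\leqslant(1+\eta)m$ under which, with probability at least $1-\eta$, the data are the same as under $\mu\equiv A$. In the latter case $\rho(o,z)=Am$.
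\end{itemize}
\end{theorem}

The exponent $\nu_R$ is therefore the same for every target ratio strictly between $1$ and $A$. Part (b) shows that the exponent in Theorem~\ref{thm:est} is optimal when $\varepsilon<(A-1)/(A+1)$.

\section{Discussion and concluding remarks}\label{sec:disc}

We have determined the exponent of the amount of data that route selection needs. The two basic tasks behave differently. Feedback does not change the exponent for estimating the optimal travel time. For finding a route, every additional wave lowers the exponent, from $d$ towards $d-1$.

The results are asymptotic. The term $C/\sqrt{\log\log m}$ vanishes very slowly, so the procedure is not a practical design for a city, and we report no numerical experiments. Our bounds also leave open the size of the factor $m^{o(1)}$.

We mention three directions for further work. The first is to let $\varepsilon$ decrease as a power of $m$, a regime in which smoothness assumptions like those of \cite{KMS} should matter. The second is to allow closed roads or unbounded detours, for which the Lipschitz property of the tables is lost. The third is to require that observations come from complete trips, rather than from freely chosen edges.

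\appendix

\section{Auxiliary results}\label{app:aux}

The four lemmas below concern the sample, the weights, the delay caused by trimming, and the straightness of routes. Throughout, $m$ is large.

\begin{lemma}\label{lem:sample}
Fix $y\in[0,\infty)^b$ and mark each index independently with probability $q/b$. With probability at least $1-2b\,e^{-\alpha^2q/10}$, the quantity \eqref{eq:yhat} satisfies
\begin{equation}\label{eq:sandwich}
\tm(y)\leqslant\widehat y\leqslant\av(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $n(w)$ be the size of $\{j:y_j>w\}$, and let $n'(w)$ be the number of marked elements of this set. At most $b$ different non-empty sets occur. By Bernstein's inequality and a union bound, with the stated probability we have $|n'(w)-qn(w)/b|\leqslant\alpha q/2$ for all $w$. In that case
\[
\frac{(n(w)-s)_+}{b}\leqslant\frac{(n'(w)-\alpha q/2)_+}{q}\leqslant\frac{n(w)}b .
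\]
Integrating over $w\geqslant0$ gives \eqref{eq:sandwich}.
\end{proof}

The point of the next bound is that it does not grow with the number of passes.

\begin{lemma}\label{lem:regret}
Let $g_0,\dots,g_I:\Pi\to[0,1]$ and $t_1,\dots,t_I$ satisfy \eqref{eq:osc}. Let $\ell_i=g_{i-1}-t_i$, and let $p_i$ be given by \eqref{eq:weights}. If $\lambda\beta\leqslant1/4$, then for every $\pi\in\Pi$,
\[
\sum_{i=1}^I\langle p_i,\ell_i\rangle\leqslant\sum_{i=1}^I\ell_i(\pi)+\frac{\log|\Pi|}\lambda+4\lambda\beta .
\]
\end{lemma}

\begin{proof}
Put $\theta:=2\lambda\beta\leqslant1/2$ and $\tau_i:=\langle p_i,t_i\rangle$. For $i=0,\dots,I$ let
\[
Z_i:=\sum_{\pi\in\Pi}e^{-\lambda\sum_{k\leqslant i}\ell_k(\pi)},\qquad \tilde p_i:=Z_i^{-1}e^{-\lambda\sum_{k\leqslant i}\ell_k}.
\]
Then $p_i\propto\tilde p_{i-1}e^{-\lambda g_{i-1}}$ and $\tilde p_i\propto p_ie^{\lambda t_i}$. We use the first relation to define $p_{I+1}$ as well. It follows that
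\[
\frac{Z_i}{Z_{i-1}}=\frac{\langle p_i,e^{\lambda t_i}\rangle}{\langle p_i,e^{\lambda g_{i-1}}\rangle}.
\]

Let $t_i^\circ:=t_i-\min t_i$, so that $0\leqslant t_i^\circ\leqslant t_i$ and $\lambda t_i^\circ\leqslant\theta$. Since $e^x\leqslant1+(1+\theta)x$ on $[0,\theta]$,
\begin{equation}\label{eq:mgf}
\langle p_i,e^{\lambda t_i^\circ}\rangle\leqslant1+(1+\theta)\lambda\langle p_i,t_i^\circ\rangle .
\end{equation}
Hence the numerator above is at most $e^{(1+\theta)\lambda\tau_i}$. By Jensen's inequality the denominator is at least $e^{\lambda\langle p_i,g_{i-1}\rangle}$. Therefore $\log(Z_i/Z_{i-1})\leqslant-\lambda\langle p_i,\ell_i\rangle+\theta\lambda\tau_i$. Summing over $i$, and using $Z_0=|\Pi|$ and $Z_I\geqslant e^{-\lambda\sum_i\ell_i(\pi)}$, we obtain
\[
\sum_i\langle p_i,\ell_i\rangle\leqslant\sum_i\ell_i(\pi)+\frac{\log|\Pi|}\lambda+\theta\sum_i\tau_i .
\]

It remains to show that $\sum_i\tau_i\leqslant2$. By \eqref{eq:mgf}, $\tilde p_i\geqslant p_i/(1+2\lambda\tau_i)$, so these two distributions are within $2\lambda\tau_i$ in total variation. Reweighting by $e^{-\lambda g_i}$ does not increase the mean of $g_i$. Using \eqref{eq:osc}, we conclude that
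\[
\langle p_{i+1},g_i\rangle\leqslant\langle\tilde p_i,g_i\rangle\leqslant\langle p_i,g_i\rangle+\theta\tau_i\leqslant\langle p_i,g_{i-1}\rangle-(1-\theta)\tau_i .
\]
This telescopes to $(1-\theta)\sum_i\tau_i\leqslant1$.
\end{proof}

Trimming loses much when different children improve in different passes. In that case the improvement of their average is spread over more passes, and an entropy increases. This entropy can decrease only slowly afterwards, so large losses are rare. We now make this precise.

A \emph{profile} is a non-increasing function $\varphi:\{0,\dots,I\}\to[0,1]$. Let $X_\varphi$ be a random variable on $\{0,\dots,I+1\}$ with $\PP(X_\varphi>i)=\varphi(i)$. With $H$ denoting Shannon entropy, define
\[
\Phi(\varphi):=\E X_\varphi-\kappa H(X_\varphi)=\sum_{i=0}^I\varphi(i)-\kappa H(X_\varphi).
\]

\begin{lemma}\label{lem:entropy}
Let $\varphi,\varphi_1,\dots,\varphi_b$ be profiles. Put
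\[
\bar\varphi:=\frac1b\sum_j\varphi_j,\qquad \bar\Phi:=\frac1b\sum_j\Phi(\varphi_j),\qquad \Delta_i:=\big(\varphi_j(i-1)-\varphi_j(i)\big)_{j=1}^b .
\]
If
\begin{equation}\label{eq:H1}
\sum_{i=0}^I\big(\varphi(i)-\bar\varphi(i)\big)_+\leqslant2,
\end{equation}
then $\Phi(\varphi)\leqslant\bar\Phi+2+5\kappa$. If in addition
\begin{equation}\label{eq:H2}
\sum_{i=0}^I\varphi(i)\leqslant\bar\varphi(0)+\sum_{i=1}^I\big(\bar\varphi(i-1)-\tm(\Delta_i)\big)+\kappa,
\end{equation}
then $\Phi(\varphi)\leqslant\bar\Phi+7\kappa$.
\end{lemma}

\begin{proof}
Write $X=X_\varphi$, $\bar X=X_{\bar\varphi}$ and $\delta:=\E X-\E\bar X$. Under the quantile coupling, $\E(X-\bar X)_+$ equals the left-hand side of \eqref{eq:H1}. Thus $\delta\leqslant2$ and $\E|X-\bar X|\leqslant4-\delta$.

By Gibbs' inequality, an integer-valued variable $Y$ satisfies
\[
H(Y)\leqslant\E|Y|+\log\sum_{k\in\Z}e^{-|k|}\leqslant\E|Y|+1 .
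\]
Consequently $H(\bar X)\leqslant H(X)+H(\bar X-X)\leqslant H(X)+5-\delta$.

We may realize $\bar X$ as $X_{\varphi_J}$, with $J$ uniform on $\{1,\dots,b\}$. Then $H(\bar X)=b^{-1}\sum_jH(X_{\varphi_j})+\mathcal I$, where $\mathcal I\geqslant0$ is the mutual information of $\bar X$ and $J$. Combining these relations gives
\begin{equation}\label{eq:Phi}
\Phi(\varphi)\leqslant\bar\Phi+(1-\kappa)\delta+5\kappa-\kappa\mathcal I .
\end{equation}
As $\kappa\leqslant 1$, this proves the first claim.

For $1\leqslant i\leqslant I$ let $\mathcal J_i$ consist of the indices of the $s$ largest entries of $\Delta_i$, and let $\mathcal J_0=\mathcal J_{I+1}=\emptyset$. Then
\[
\omega:=\PP(J\in\mathcal J_{\bar X})=\sum_{i=1}^I\big(\av(\Delta_i)-\tm(\Delta_i)\big),
\]
and \eqref{eq:H2} says that $\delta\leqslant\omega+\kappa$. If $J$ and $\bar X$ were independent, the event $\{J\in\mathcal J_{\bar X}\}$ would have probability at most $\alpha$. The Donsker--Varadhan inequality, applied to $1/\kappa$ times its indicator, yields
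\[
\mathcal I\geqslant\omega/\kappa-\log\big(1+\alpha e^{1/\kappa}\big)=\omega/\kappa-\log2 .
\]
Inserting both bounds into \eqref{eq:Phi} proves the second claim.
\end{proof}

The last lemma is a standard instance of coarse differentiation; compare \cite{EFW,MR}. Consider a sequence of $b^D+1$ points in $\R^d$, indexed from $0$. A \emph{piece} of level $h$ is the part of this sequence between the indices $kb^h$ and $(k+1)b^h$, for an integer $k$. For $h\geqslant1$ it splits into $b$ pieces of level $h-1$, at \emph{division points} $x_0,\dots,x_b$. We call it \emph{straight} if
\[
\big|x_j-x_0-(j/b)(x_b-x_0)\big|\leqslant\beta L_{h-1}/2\qquad\text{for all }j .
\]

\begin{lemma}\label{lem:straight}
Suppose that consecutive points are at distance at most $2\Lambda L_0$. Let $\zeta_h$ be the fraction of the pieces of level $h$ that are not straight. Then $\sum_{h=1}^D\zeta_h\leqslant16\Lambda^2b^6$.
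\end{lemma}

\begin{proof}
Let the velocity of a piece of level $h$ be its displacement divided by $L_h$. The velocity $v$ of a piece is the average of the velocities $v_1,\dots,v_b$ of its parts. Put
\[
\chi:=\frac1b\sum_j|v_j-v|^2=\frac1b\sum_j|v_j|^2-|v|^2 .
\]
Average $\chi$ over the pieces of level $h$ and sum over $h$. The sum telescopes, and is at most $4\Lambda^2$.

The deviations in the definition of straightness are at most $L_{h-1}\sum_j|v_j-v|\leqslant L_{h-1}b\sqrt\chi$. A piece that is not straight therefore has $\chi>\beta^2/(4b^2)=1/(4b^6)$. The claim follows from Markov's inequality.
\end{proof}

\section{Proofs of the main results}\label{app:main}

\subsection{The procedure without noise}

\begin{proposition}\label{prop:core}
The procedure of Section~\ref{sec:est} inspects at most $m^{d-1+O(\kappa)}$ edges in expectation. For every $\mu$ satisfying \eqref{eq:mu}, with probability $1-o(1)$,
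\[
|F_{B_o,I}(o,z)-\rho(o,z)|\leqslant\varepsilon m .
\]
\end{proposition}

\begin{proof}
For the analysis we regard all tables of all cells as defined, whether or not they are requested.

\medskip\noindent\emph{Step 1: the number of inspected edges.}
Let $n(h,i)$ be the largest expected number of requests for positive passes at level $0$, counted with multiplicity, that one request for pass $i$ at level $h$ generates. Then $n(h,0)=0$ and $n(0,i)\leqslant1$. Marks at different levels are independent, so for $h,i\geqslant1$,
\[
n(h,i)\leqslant Cb^d\Big(n(h-1,i-1)+\frac qb\,n(h-1,i)\Big).
\]
By induction, $n(h,i)\leqslant(2Cqb^{d-1})^h(b/q)^i$. Hence
\[
n(D,I)\leqslant m^{d-1}(2Cq)^Db^I .
\]
We have $b^D\leqslant m$, $\log(2Cq)/\log b=O(\kappa)$ and $I/D=O(\kappa)$. The last two factors are therefore $m^{O(\kappa)}$. Each request at level $0$ involves $O(b^{2d})$ edges, which is also at most $m^{O(\kappa)}$.

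\medskip\noindent\emph{Step 2: faulty cells.}
Call a cell of level $h\geqslant1$ \emph{faulty} if \eqref{eq:sandwich} fails in one of its sampled estimates, that is, for some $u$, $v$ and $i$. Condition on the marks made by cells of lower levels. This fixes the tables of level $h-1$, and hence all the vectors $y$ used at level $h$. By Lemma~\ref{lem:sample}, the cells of level $h$ are then faulty independently, each with probability at most
\[
p_*:=2bI\max_B|P_B|^2\,e^{-1/(10\alpha)} .
\]
Since $1/\alpha\sim e^{\sqrt{\log K}}$, the number $p_*$ decreases faster than every power of $K$.

We have $\av(y)=\langle p_i,g_{i-1}-g_i\rangle$, and $\tm(y)\geqslant\langle p_i,t_i\rangle$ by concavity. If $B$ is not faulty, its finite sampled estimates therefore satisfy
\begin{equation}\label{eq:twosided}
ML_h\langle p_i,g_i\rangle\leqslant a^{\rm sam}_{B,i}(u,v)\leqslant ML_h\langle p_i,\ell_i\rangle .
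\end{equation}

\medskip\noindent\emph{Step 3: the estimate is not too small.}
There are too many cells to exclude faults by a union bound. Instead, for each faulty cell $B$, add to the network a \emph{link} of travel time zero between any two vertices in $B^+$. Let $\rho^\circ\leqslant\rho$ be the resulting distance.

We claim that $F_{B,i}\geqslant\rho^\circ$ for all $B$ and $i$. By \eqref{eq:bilip}, \eqref{eq:table} and the triangle inequality, it suffices to show that $a_{B,i}(u,v)\geqslant\rho^\circ(u,v)$. This is clear at level $0$ and for faulty cells. For the other cells it follows by induction on the level. Indeed, every sum in \eqref{eq:delayed} is at least $\rho^\circ(u,v)$. So is $ML_hg_i(\pi)$ for every $\pi\in\Pi$, and we can apply \eqref{eq:twosided}.

Next we show that faulty cells are sparse along every path, by a count familiar from greedy lattice animals \cite{CGGK}. Call a sequence of $k\geqslant1$ distinct cells of level $h$ \emph{short} if the polygon from $o$ through their centers has length at most $kK^2L_h$. For every $x\in\R^d$,
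\[
\sum_{B\text{ of level }h}\exp\Big(-\frac{|c_B-x|}{K^2L_h}\Big)\leqslant CK^{2d}.
\]
Thus there are at most $(eCK^{2d})^k$ short sequences of $k$ cells. The probability that, at some level, some short sequence consists of faulty cells is at most
\[
D\sum_{k\geqslant1}(eCK^{2d}p_*)^k=o(1).
\]
Assume that there is no such sequence.

Take a path from $o$ to $z$ in the enlarged network with travel time at most $\rho^\circ(o,z)+1$. We may assume that it uses at most one link of each cell: two links of one cell, together with the part between them, can be replaced by a single link. Let $k_h$ be the number of its links of level $h$, and put $W:=\sum_hk_hL_h$.

Draw each link as two segments through the center of its cell. The path becomes a polygon of length at most $\Lambda m+1+6\Lambda W$. By our assumption, this length is at least $k_hK^2L_h$ for each $h$. Summing over $h$ gives
\[
K^2W\leqslant D(\Lambda m+1+6\Lambda W),
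\]
so $W=O(m/K)$. Each link of level $h$ can be replaced by a genuine path with travel time at most $6\Lambda^2L_h$. We conclude that
\[
F_{B_o,I}(o,z)\geqslant\rho^\circ(o,z)\geqslant\rho(o,z)-1-6\Lambda^2W=\rho(o,z)-o(m).
\]

\medskip\noindent\emph{Step 4: pieces of the optimal route.}
Fix an optimal route, with travel time $T:=\rho(o,z)\in[m,\Lambda m]$. For $k=0,\dots,b^D$ take the last vertex that it reaches by time $kTb^{-D}$. These points define pieces as in Lemma~\ref{lem:straight}, which we identify with subpaths of the route.

A piece of level $h$ has travel time within $\Lambda$ of $Tb^{h-D}$, and hence between $L_h/2$ and $2\Lambda L_h$. By \eqref{eq:bilip}, its endpoints are at distance at least $L_h/(2\Lambda)$, and it stays within distance $2\Lambda L_h$ of its starting point.

To each piece of level $h$ we assign a cell $B$ of level $h$ whose center is within distance $L_h$ of the starting point. The piece then lies in $B^+$. The whole route is assigned to $B_o$. Suppose that a piece $Q$ of level $h\geqslant1$, with division points $x_0,\dots,x_b$ and parts $Q_1,\dots,Q_b$, has been assigned to $B$. Choose portals $u_j\in P_B$ with $|u_j-x_j|\leqslant rL_h$, and put $\pi^*:=(u_0,\dots,u_b)$. Note that $|u_0-u_b|\geqslant L_h/(4\Lambda)$.
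\begin{itemize}
\item[$\circ$] If $Q$ is straight, use the notation of Section~\ref{sec:update} for the pair $(u_0,u_b)$. Since $rb=o(\beta)$, both $u_j$ and $x_j$ are within distance $\beta L_{h-1}$ of $\xi_j$. In particular $\pi^*\in\Pi$. Assign $Q_j$ to the cell $B_j$ that contains $\xi_{j-1}$.
\item[$\circ$] If $Q$ is not straight, assign $Q_j$ to the cell $B_j$ that contains $x_{j-1}$.
\end{itemize}
In both cases $B_j$ is a child of $B$, and its center is within distance $L_{h-1}$ of $x_{j-1}$. The assignment does not depend on the marks.

If $Q$ has level $h$, endpoints $x,y$ and cell $B$, we define the profile
\[
\varphi_Q(i):=\frac{F_{B,i}(x,y)}{ML_h},\qquad i=0,\dots,I .
\]

\medskip\noindent\emph{Step 5: the delay at one level.}
Fix all marks. For a piece $Q$ of level $h\geqslant1$ we apply Lemma~\ref{lem:entropy} with $\varphi=\varphi_Q$ and $\varphi_j=\varphi_{Q_j}$. The triangle inequality gives $\varphi(0)\leqslant\bar\varphi(0)$. Using $\pi^*$ and $B_1,\dots,B_b$ in \eqref{eq:delayed}, together with \eqref{eq:table} and the Lipschitz property, we find
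\[
\varphi(i)\leqslant\bar\varphi(i-1)+O(br),\qquad i=1,\dots,I .
\]
The left-hand side of \eqref{eq:H1} is thus at most $\bar\varphi(0)-\bar\varphi(I)+O(Ibr)$. As $Ibr\leqslant K^{-6/7}=o(\kappa)$, condition \eqref{eq:H1} holds.

Suppose now that $Q$ is straight and that its cell is not faulty. By \eqref{eq:table} and \eqref{eq:twosided}, $\varphi(i)\leqslant\langle p_i,\ell_i\rangle+O(r)$. Since $|\Pi|\leqslant|P_B|^b$,
\[
\frac{\log|\Pi|}\lambda+4\lambda\beta=O\Big(\frac{\log K}{\sqrt b}\Big)=o(\kappa).
\]
Lemma~\ref{lem:regret} therefore gives $\sum_{i=1}^I\varphi(i)\leqslant\sum_{i=1}^I\ell_i(\pi^*)+o(\kappa)$. Moreover $f_{i,j}(\pi^*)=\varphi_j(i)+O(br)$, so that
\[
\ell_i(\pi^*)=\bar\varphi(i-1)-\tm(\Delta_i)+O(br).
\]
Hence \eqref{eq:H2} holds as well. In all cases, Lemma~\ref{lem:entropy} yields
\begin{equation}\label{eq:step}
\Phi(\varphi_Q)\leqslant\frac1b\sum_{j=1}^b\Phi(\varphi_{Q_j})+7\kappa+2\cdot\mathbf 1\{Q\text{ is not straight or its cell is faulty}\}.
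\end{equation}

\medskip\noindent\emph{Step 6: the estimate is not too large.}
A piece $Q$ of level $0$ lies in the ball $B^+$ of its cell, and its endpoints are portals. Thus $\varphi_Q(i)\leqslant\mu(Q)/(ML_0)$ for $i\geqslant1$. The travel times of these $b^D$ pieces add up to $T$, so the average of $\Phi(\varphi_Q)$ over them is at most $1+IT/(Mm)$.

Let $\zeta_h'$ be the fraction of the pieces of level $h$ whose cell is faulty. Then $\E\sum_h\zeta'_h\leqslant Dp_*$, and so $\sum_h\zeta_h'\leqslant1$ with probability $1-o(1)$. On this event, let $\varphi$ be the profile of the whole route. Iterating \eqref{eq:step} and applying Lemma~\ref{lem:straight}, we get
\begin{align*}
I\varphi(I)&\leqslant\Phi(\varphi)+\kappa\log(I+2)\\
&\leqslant\frac{IT}{Mm}+7\kappa D+32\Lambda^2b^6+3+\kappa\log(I+2)\leqslant\frac{IT}{Mm}+8\kappa D .
\end{align*}
The last inequality holds because $b^6\leqslant K^{6/7}$, whereas $\kappa D\sim7K(\log K)^{-3/2}$. By the choice of $I$,
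\[
F_{B_o,I}(o,z)=Mm\,\varphi(I)\leqslant T+\varepsilon m .
\]
Together with Step 3 this proves the proposition.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:est} and \ref{thm:route}}\label{app:12}

We first remove the noise. Let $\eta>0$ be a small constant. For each of the $O(m^d)$ edges in the ball of radius $\Lambda m$ around $o$, let $\tilde\mu_e$ be the median of $C\log m$ averages, each of $\lceil 4\sigma^2/\eta^2\rceil+1$ observations, projected onto $[|e|,A|e|]$. For the other edges put $\tilde\mu_e:=A|e|$.

By the inequalities of Chebyshev and Hoeffding, for $C$ large we have, with probability at least $1-1/(2m)$, that $|\tilde\mu_e-\mu_e|\leqslant\eta\mu_e$ for all edges in the ball. An optimal route lies in the ball. On this event, the optimal travel time for $\tilde\mu$ is therefore at most $(1+\eta)\rho(o,z)$, and $\tilde\mu(\psi)\geqslant(1-\eta)\mu(\psi)$ for every route $\psi$.

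We may think of $\tilde\mu$ as drawn in advance, with the observations of an edge paid for when that edge is first inspected. Since $\tilde\mu$ satisfies \eqref{eq:mu} and $\log m\leqslant m^{\kappa}$, it suffices to prove both theorems for exact inspections, with a smaller $\varepsilon$ and with failure probability $1/(2m)$.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Abandon a run of the procedure if it requests more than ten times the bound on the expected number of edges in Proposition~\ref{prop:core}. As $\rho(o,z)\geqslant m$, a run has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $n$ independent runs then fails with probability at most $e^{-n/8}$, by Hoeffding's inequality. Take $n$ of order $\log m$. All runs can collect their data in the same wave, and $\kappa\sim(\log\log m)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:route}]
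Put $w_k:=m^{1-\Gamma_k/\Gamma_R}$, so that $w_0=m$ and $w_R=1$. The relation $\Gamma_k=(d-1)\Gamma_{k-1}+1$ gives
\begin{equation}\label{eq:balance}
m\,w_{k-1}^{d-1}/w_k=m^{\nu_R},\qquad k=1,\dots,R .
\end{equation}
Choose $\eta\in(0,1)$ so small that $\vartheta:=(1+2\Lambda\eta)(1+\eta)/(1-\eta)$ satisfies $\vartheta^R\leqslant1+\varepsilon$.

For $k=0,\dots,R-1$ we construct a \emph{corridor} $V_k\subset V$, known after wave $k$, with two properties. It is covered by $O(m/w_k)$ balls of radius $O(w_k)$, and it contains a route with travel time at most $\vartheta^k\rho(o,z)$. For $V_0$ take the vertices within distance $\Lambda m$ of $o$.

In wave $k\leqslant R-1$, choose a maximal $\eta w_k$-separated subset $\mathcal N$ of $V_{k-1}$ that contains $o$ and $z$. Then
\[
|\mathcal N|=O\big((m/w_{k-1})(w_{k-1}/w_k)^d\big).
\]
Call two distinct points of $\mathcal N$ adjacent if their distance is at most $4w_k$. There are $O(|\mathcal N|)$ adjacent pairs. Estimate $\rho$ for each of them with relative error $\eta$, as in the previous proof. We use $O(\log m)$ runs per pair, so that all estimates are accurate with probability at least $1-1/(2Rm)$. Because $w_k$ is a fixed positive power of $m$, each pair costs at most $w_k^{d-1}m^{O(\kappa)}$ inspections. By \eqref{eq:balance}, the wave costs at most $m^{\nu_R+O(\kappa)}$.

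Now select a chain of adjacent points from $o$ to $z$ with least estimated travel time. To bound its true travel time, take a route in $V_{k-1}$ with travel time $T'\leqslant\vartheta^{k-1}\rho(o,z)$. Cut it at the last vertices reached by the times $w_k,2w_k,\dots$, and move each of these at most $T'/w_k$ vertices to a nearest point of $\mathcal N$. Consecutive points are equal or adjacent, and each move adds at most $2\Lambda\eta w_k$ to the sum of the $\rho$-distances. Hence the $\rho$-distances along the selected chain add up to at most $\vartheta T'$.

Each hop of the selected chain has length at least $\eta w_k$, so it has $O(m/w_k)$ hops. The fastest path for a hop stays within distance $4\Lambda w_k$ of its starting point. We can thus let $V_k$ consist of the vertices within distance $4\Lambda w_k$ of a point of the chain. If inaccurate estimates lead to too many hops, or to no chain, we stop and return an arbitrary route. The budget is then respected in all cases.

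In wave $R$ we inspect all $O(mw_{R-1}^{d-1})=O(m^{\nu_R})$ edges in $V_{R-1}$ and return the fastest route within this corridor.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

We draw $\mu$ at random and consider deterministic surveys. Averaging over the internal randomness of a survey then gives the statements for a suitable fixed $\mu$. The random input is a fast lane with independent shifts at several scales, in the spirit of the priors in \cite{ACHZ}.

For $t=0,\dots,m-1$, let \emph{column} $t$ consist of the edges $\{(t,y),(t+1,y)\}$ with $y\in\Z^{d-1}$. In each column one edge, at position $y=Y_t$, is \emph{fast} and has $\mu_e=1$. All other edges have $\mu_e=A$. Every route crosses every column. If $\widehat Y_t$ is the position at which $\widehat\psi$ first crosses column $t$, then
\begin{equation}\label{eq:guess}
\mu(\widehat\psi)\geqslant Am(1-\Theta),\qquad\text{where }\Theta:=\frac1m\,\#\{t:\widehat Y_t=Y_t\}.
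\end{equation}

\medskip\noindent\emph{Part (a).}
Let $W$ be a large constant power of two. Let $w_0$ be the largest power of two not exceeding $m/W$, and put $w_R:=W$. For $0<k<R$ let $w_k$ be the largest power of two not exceeding $m^{1-\Gamma_k/\Gamma_R}$. For large $m$ these widths decrease in $k$, and \eqref{eq:balance} holds up to factors that depend only on $W$ and $d$.

Split the columns into \emph{$k$-blocks} of $Ww_k$ consecutive columns, the last block possibly being shorter. These partitions are nested. Write $\mathcal B_k(t)$ for the $k$-block that contains $t$. To each $k$-block $\mathcal B$ attach an independent vector $U_{k,\mathcal B}$, uniform on $\{0,\dots,w_k-1\}^{d-1}$, and set
\[
Y_t:=\sum_{k=0}^RU_{k,\mathcal B_k(t)} .
\]
The $k$-th summand changes at most $3m/(Ww_k)$ times, if we include the start and the end of the trip. Each change takes at most $dw_k$ sideways steps. Following the fast edges therefore shows that
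\begin{equation}\label{eq:oracle}
\rho(o,z)\leqslant m\big(1+3Ad(R+1)/W\big).
\end{equation}

Fix a column $t$. For $k=1,\dots,R$ let $\mathcal E_k$ be the event that wave $k$ inspects a fast edge in $\mathcal B_k(t)$, and let $\mathcal E_{R+1}:=\{\widehat Y_t=Y_t\}$. Let $\mathcal F_k$ be the event that $\mathcal E_k$ occurs and $\mathcal E_1,\dots,\mathcal E_{k-1}$ do not.

Let $\mu'$ be obtained from $\mu$ by giving the fast edges in $\mathcal B:=\mathcal B_{k-1}(t)$ travel time $A$. On $\mathcal F_k$, the first $k-1$ waves see no fast edge in $\mathcal B$, because the blocks are nested. The survey then makes the same choices in wave $k$ under $\mu$ and under $\mu'$. If $k=R+1$, it selects the same route.

The input $\mu'$ does not depend on $U_{k-1,\mathcal B}$. Given all the other vectors, the choices made under $\mu'$ are therefore fixed, while any specified edge in $\mathcal B$ is fast under $\mu$ with probability at most $w_{k-1}^{-(d-1)}$. In particular $\PP(\mathcal F_{R+1})\leqslant1/W$.

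For $k\leqslant R$, call a $k$-block \emph{crowded} if wave $k$ inspects more than $w_{k-1}^{d-1}/W$ of its edges. On $\mathcal F_k$, the block $\mathcal B_k(t)$ is crowded under $\mu$ if and only if it is crowded under $\mu'$. A union bound over the edges chosen under $\mu'$ gives
\[
\PP(\mathcal F_k)\leqslant\frac1W+\PP\big(\mathcal B_k(t)\text{ is crowded under }\mu\big).
\]
With budget $N$ there are at most $NW/w_{k-1}^{d-1}$ crowded $k$-blocks, each of at most $Ww_k$ columns. Since $\mathcal E_{R+1}\subset\mathcal F_1\cup\dots\cup\mathcal F_{R+1}$, averaging over $t$ yields
\[
\E\,\Theta\leqslant\frac{R+1}W+\sum_{k=1}^R\frac{NW^2w_k}{m\,w_{k-1}^{d-1}}\leqslant\frac{R+2}W,
\]
provided that $N\leqslant c\,m^{\nu_R}$ with $c$ small in terms of $W$. By Markov's inequality, $\Theta\leqslant(R+2)/(\eta W)$ with probability at least $1-\eta$. For $W$ large enough, \eqref{eq:guess} and \eqref{eq:oracle} now give part (a).

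\medskip\noindent\emph{Part (b).}
Take $Y_t:=U$ for all $t$, with $U$ uniform on $\{0,\dots,w_0-1\}^{d-1}$. Then $\rho(o,z)\leqslant m(1+2Ad/W)$. Run the survey on the constant input $\mu\equiv A$. It inspects at most $N$ edges and selects a route, and neither depends on $U$.

With probability at least $1-Nw_0^{-(d-1)}$, none of the inspected edges is fast under the random input, and then the two runs are identical. This probability is at least $1-\eta/2$ if $N\leqslant c\,m^{d-1}$ with $c$ small in terms of $W$. For the route selected on the constant input we have $\E\,\Theta\leqslant w_0^{-(d-1)}=o(1)$. Both claims follow by taking $W$ large and using \eqref{eq:guess}. \qed

\begin{thebibliography}{99}

\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In \emph{Proceedings of FOCS}, 2010.

\bibitem{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36:1726--1757, 2008.

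\bibitem{CGGK} J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten. Greedy lattice animals I: upper bounds. \emph{Annals of Applied Probability}, 3:1151--1169, 1993.

\bibitem{DS} C.~Dellin and S.~Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. In \emph{Proceedings of ICAPS}, 2016.

\bibitem{EFW} A.~Eskin, D.~Fisher, and K.~Whyte. Coarse differentiation of quasi-isometries I: spaces not quasi-isometric to Cayley graphs. \emph{Annals of Mathematics}, 176:221--260, 2012.

\bibitem{Gi} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.

\bibitem{KMS} R.~Kamphuis, M.~Mandjes, and P.~Serra. Road traffic estimation and distribution-based route selection. arXiv:2210.01469, 2022.

\bibitem{MR} X.~Mao and A.~Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. Preprint, 2026.

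\bibitem{MPW} D.~Matsypura, Y.~Pan, and H.~Wang. Learning shortest paths when data is scarce. arXiv:2601.03629, 2026.

\bibitem{OAI} OpenAI. An almost-linear approximation scheme for edit distance. Preprint, 2026. Cited from memory; not verified.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{Proceedings of COLT}, 2013.

\bibitem{YJWS} C.~Yan, J.~Johndrow, D.~Woodard, and Y.~Sun. Efficiency of ETA prediction. arXiv:2112.09993, 2021.

\end{thebibliography}

\end{document}
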